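# Power Allocation Games in Interference Relay Channels: Convergence Analysis with and without Time-Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two selfish transmitters share $Q$ bands and a relay. We ask whether they can reach a Nash equilibrium quickly when the interference is arbitrarily strong. We assume only that each per-band rate is concave in the user's own power and Hölder continuous. This covers estimate-and-forward, fixed-gain amplify-and-forward, and decode-and-forward with constructive phases. If the powers may vary over a common time frame, a distributed procedure reaches an $\varepsilon$-equilibrium of the resulting time-sharing game in $O(\log^4(Q/\varepsilon))$ rounds. In each round, each transmitter measures only its own per-band rates, exactly. Without time-sharing, every deterministic measurement-based procedure for the same class of rates needs $\Omega(\varepsilon^{-1/4})$ rounds, already for three bands. For fixed-gain amplify-and-forward, time-sharing is unnecessary when the product of the two normalized cross gains is below one on each band. This condition includes channels whose unique equilibrium is unstable for iterative water-filling, with or without averaging.

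## I. Introduction

In a network without a central controller, an equilibrium is a useful operating point only if the transmitters can find it. We study this issue for the interference relay channel (IRC) [2], in which two interfering links share a relay. Belmega, Djeumou and Lasaulce [1] introduced the power allocation (PA) game on multi-band IRCs. They gave conditions for the existence of a Nash equilibrium (NE) under decode-and-forward (DF), estimate-and-forward (EF) and amplify-and-forward (AF) relaying. They proved convergence of best responses for fixed-gain AF on two bands, and asked for convergent distributed algorithms in general.

The question is difficult even without a relay, where best-response dynamics is known as iterative water-filling [3]. Its standard convergence guarantees require weak or symmetric interference [3][4][5][6]. Oscillating examples are given in [7][8]. The three-user example of [7] converges once the iterates are averaged [9]. The survey [10] lists as an open problem the extension of the algorithm so that it converges without weak interference. With a DF or EF relay, the best responses are in general not even of water-filling form.

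In this paper, we show that for two transmitters the answer depends on time-sharing. In [1], time-sharing is introduced to secure the existence of an equilibrium. It turns out to matter even for concave games, where existence is not in doubt. Our results are the following.

1. With time-sharing, an $\varepsilon$-NE is reached in $O(\log^4(Q/\varepsilon))$ rounds of exact own-rate measurements, for all concave Hölder rates (Theorem 4.1). The interference may be arbitrarily strong and the equilibrium need not be unique.
2. Without time-sharing, no procedure achieves this for the same class. Deterministic procedures, even centralized ones, need $\Omega(\varepsilon^{-1/4})$ rounds on arbitrarily small perturbations of one three-band AF game (Theorem 4.4).
3. For fixed-gain AF, the procedure also solves the original game if the product of the normalized cross gains is below one on every band (Theorem 4.5). In contrast, iterative water-filling and its averaged versions can fail under this condition. They can also fail on four bands with all gains arbitrarily close to one (Theorem 4.7).

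The closest works in terms of method are [11][12][13]. In [11][12], power prices, nested searches and time-sharing are used to maximize a single weighted sum-rate. In [13], a nested binary search on marginal costs computes equilibria of routing games on parallel links. That search relies on each link having a unique equilibrium at given prices, which varies continuously and monotonically with them. All three properties can fail here. Our main observation is that *the particular equilibrium selected by bisection* is monotone in one of the two prices. We then show that the value of this price which clears the budget cannot jump when the other price moves, although the allocations can.

This paper is organized as follows. Sec. II gives the model. Sec. III treats a single band with priced power. Sec. IV contains the multi-band results, and Sec. V concludes. The longer proofs are in the appendices.

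## II. System Model

The sources $\mathcal S_1$ and $\mathcal S_2$ use powers $x_q$ and $y_q$ on band $q\in\{1,\dots,Q\}$, and have total budgets $P_1,P_2>0$. As in [1], the relay's policy is fixed and the receivers use single-user decoding. The two rates on band $q$ are then functions $f_q(x_q,y_q)$ and $g_q(x_q,y_q)$. We fix a per-band peak power that is at least $\max\{P_1,P_2\}$ and take it as the unit of power.

*Definition 2.1: The rates are admissible with constant $L$ if every $f_q$ is concave in $x$, every $g_q$ is concave in $y$, and each of these functions $\phi$ satisfies, on $[0,1]^2$,*

$$|\phi(x,y)-\phi(x',y')|\le L\left(\sqrt{|x-x'|}+\sqrt{|y-y'|}\right).\tag{1}$$

Concavity is proved in [1, Theorems 4.2–4.4] for the following protocols:

- DF, when $\mathcal Re(h_{ii}^{(q)}h_{ri}^{(q)*})\ge0$ for all $i,q$, where $h_{ii}^{(q)}$ and $h_{ri}^{(q)}$ are the direct and relay gains to receiver $i$;
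- EF, for all channel gains;
- AF with fixed amplification gains, for all channel gains.

Each of these rates is a minimum of at most two continuously differentiable functions of $(\sqrt x,\sqrt y)$, so (1) holds too. We use no other property of DF or EF.

In the *PA game* $\mathcal G$ of [1], $\mathcal S_1$ chooses $x\ge0$ with $\sum_qx_q\le P_1$ and receives $\sum_qf_q(x_q,y_q)$. The same holds for $\mathcal S_2$, with $P_2$ and $g_q$. The peak constraint is inactive in this game.

In the *time-sharing game* $\mathcal G^{\rm TS}$, the transmitters share a frame $[0,1]$. A strategy of $\mathcal S_1$ is any measurable $x:[0,1]\to[0,1]^Q$ with $\int\sum_qx_q(t)\,dt\le P_1$. Its utility is

$$\int_0^1\sum_{q}f_q(x_q(t),y_q(t))\,dt,$$

and likewise for $\mathcal S_2$. The variable $t$ may equally be read as the frequency within each band. In [1] the time-sharing parameters are fixed in advance. Here the schedule is part of the strategy, so it must itself resist deviations. By concavity, every NE of $\mathcal G$ is an NE of $\mathcal G^{\rm TS}$. In either game, an *$\varepsilon$-NE* is a feasible profile at which no unilateral deviation gains more than $\varepsilon$.

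The transmitters learn through synchronized *probes*. In one probe they choose $x,y\in[0,1]^Q$. Then $\mathcal S_1$ observes the $Q$ numbers $f_q(x_q,y_q)$, and $\mathcal S_2$ observes the $Q$ numbers $g_q(x_q,y_q)$. Observations are exact. Probes obey the peak constraint, and the total budgets are imposed on the final profile only.

**Notational conventions**

We write $C(s)=\log_2(1+s)$. A *schedule* is a profile that is constant on each of finitely many intervals of the frame, called *slots*.

Let $\Lambda/h$ be a power of two. *Bisection on $[0,\Lambda]$ with step $h$ and test $T$* evaluates $T$ at the midpoint of the current interval. It keeps the right half if $T$ is true and the left half otherwise. When the length reaches $h$, it outputs the left endpoint $s$. The following properties hold even when $T$ is not monotone.

- **(B1)** Either $s=0$ or $T(s)$ is true. Either $s+h=\Lambda$ or $T(s+h)$ is false.
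- **(B2)** If $T$ implies $T'$ at every point, then the output for $T$ is at most the output for $T'$.

For (B2), note that at the first midpoint where the two runs differ, the run for $T$ goes left and the run for $T'$ goes right.

## III. Priced Games on Single-Band IRCs

In this section we omit the band index and divide the rates by $L$, so that $L=1$. We fix $\eta=2^{-N}\le1/16$.

*Definition 3.1: A point $(x,y)\in[0,1]^2$ is a $\delta$-equilibrium at prices $p,\pi\ge0$ if, for all $v\in[0,1]$,*

$$f(v,y)-pv\le f(x,y)-px+\delta,\qquad g(x,v)-\pi v\le g(x,y)-\pi y+\delta.$$

The prices are internal variables of the transmitters, and no payment is made. For $p,\pi\in[0,1/\eta]$, consider two nested searches.

**Level 1.** While $\mathcal S_2$ holds the power $y$, $\mathcal S_1$ considers

$$F(x)=f(x,y)-px-\eta x^2.$$

It bisects $[0,1]$ with step $h_1=\eta^{23}$ and test $F(x)>F(x-h_1)$. Call the output $\xi(y,p)$. The transmitter does not need to know $y$.

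**Level 2.** $\mathcal S_2$ bisects $[0,1]$ with step $h_2=\eta^{10}$ and test $\sigma(y,p)>\pi$, where

$$\sigma(y,p)=\frac{g(\xi(y,p),y)-g(\xi(y,p),y-h_2)}{h_2}.\tag{2}$$

Each test takes one run of Level 1 and two further probes. Call the output $y(p,\pi)$. A last run of Level 1 gives $x(p,\pi)=\xi(y(p,\pi),p)$.

*Lemma 3.2: Level 2 uses $O(N^2)$ probes and has the following properties.*

*i) The point $(x(p,\pi),y(p,\pi))$ is a $3\eta$-equilibrium at prices $(p,\pi)$.*

*ii) $x(1/\eta,\pi)\le2\eta$ and $y(p,1/\eta)\le2\eta$.*

*iii) If $|p-p'|\le\eta^{24}$ and $\pi'\ge\pi+\eta$, then $y(p',\pi')\le y(p,\pi)$.*

The proof is provided in Appendix A. The priced game may have many equilibria, and the selected one may jump as the prices vary. Property iii) says that a small increase of $\pi$ nevertheless outweighs any much smaller change of $p$. Unlike the choice of an arbitrary equilibrium on each band, this selection gives an inequality that can be summed over the bands.

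## IV. Power Allocation Games in Multi-Band IRCs and Convergence Analysis

### A. Convergence analysis with time-sharing

*Theorem 4.1:* [Fast convergence with time-sharing] *Let the rates be admissible with constant $L$, let $\varepsilon>0$, and put*

$$N=\left\lceil\log_2\frac{16Q}{\min\{\varepsilon/L,P_1,P_2\}}\right\rceil.$$

*There is a deterministic distributed procedure that outputs an $\varepsilon$-NE of $\mathcal G^{\rm TS}$ with at most four slots. It uses $O(N^4)$ probes, and its only messages are $O(N)$ slot lengths. The implied constants are absolute. Each transmitter needs to know only $Q$, $N$, $L$ and its own budget.*

We first record how equilibria on the individual bands are assembled.

*Lemma 4.2: Suppose that a feasible schedule is, on every band and slot, a $\delta$-equilibrium at the same prices $(p,\pi)$. Suppose also that each transmitter with a positive price exhausts its budget. Then the schedule is a $Q\delta$-NE of $\mathcal G^{\rm TS}$.*

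*Proof:* Let $X$ be the average total power of $\mathcal S_1$, and let $X'\le P_1$ be that of a deviation. Sum the first inequality of Definition 3.1 over the bands and integrate over the frame. The gain is at most $Q\delta+p(X'-X)\le Q\delta$. The same argument applies to $\mathcal S_2$. ∎

*Proof of Theorem 4.1:* Divide the rates by $L$ and let $\eta=2^{-N}$. Levels 1 and 2 are run on all bands in parallel. Write $A(p,\pi)$ for the resulting pair of allocations, and put $Y(p,\pi)=\sum_qy_q(p,\pi)$. We add two levels.

**Level 3.** For a given $p$, $\mathcal S_2$ bisects $[0,1/\eta]$ with step $\eta$ and test $Y(p,\pi)>P_2$. Call the output $\pi(p)$. By (B1), Lemma 3.2 ii) and $2Q\eta\le P_2$,

$$Y(p,\pi(p)+\eta)\le P_2.\tag{3}$$

If $Y(p,\pi(p))>P_2$, let $S(p)$ be the schedule that time-shares $A(p,\pi(p))$ and $A(p,\pi(p)+\eta)$ so that $\mathcal S_2$ spends exactly $P_2$. Otherwise $\pi(p)=0$ by (B1), and we put $S(p)=A(p,0)$. In both cases $S(p)$ respects the budget of $\mathcal S_2$, and it exhausts that budget if $\pi(p)>0$. Let $X(p)$ be the average total power of $\mathcal S_1$ in $S(p)$.

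**Level 4.** $\mathcal S_1$ bisects $[0,1/\eta]$ with step $\eta^{24}$ and test $X(p)>P_1$. Call the output $p_0$, and put $p_1=p_0+\eta^{24}$. As before, $X(p_1)\le P_1$. If $X(p_0)>P_1$, the final schedule time-shares $S(p_0)$ and $S(p_1)$ so that $\mathcal S_1$ spends exactly $P_1$. Otherwise $p_0=0$, and the final schedule is $S(0)$.

The final schedule is feasible and has at most four slots. We must exclude that $\mathcal S_2$ uses very different prices in $S(p_0)$ and $S(p_1)$, since it could then gain by moving power between them. We claim that

$$|\pi(p_0)-\pi(p_1)|\le\eta.\tag{4}$$

Both prices are multiples of $\eta$. If (4) fails, then $\pi(p')\ge\pi(p)+2\eta$ for some ordering $\{p,p'\}=\{p_0,p_1\}$. Summing Lemma 3.2 iii) over the bands and using (3) gives

$$Y(p',\pi(p'))\le Y(p,\pi(p)+\eta)\le P_2.$$

Since $\pi(p')>0$, this contradicts (B1). Hence (4) holds.

Put $\pi_0=\min\{\pi(p_0),\pi(p_1)\}$. By (4), every slot was computed at prices within $2\eta$ of $(p_0,\pi_0)$. Powers lie in $[0,1]$, so changing a price by $2\eta$ changes the gain of any deviation by at most $2\eta$. By Lemma 3.2 i), every band and slot is therefore a $5\eta$-equilibrium at $(p_0,\pi_0)$.

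If $p_0>0$, then $\mathcal S_1$ exhausts its budget. If $\pi_0>0$, then $\mathcal S_2$ exhausts its budget in both $S(p_0)$ and $S(p_1)$. Lemma 4.2 now bounds every gain by $5QL\eta\le\varepsilon$ in the original units.

It remains to describe the implementation. Levels 3 and 4 each end by running the level below at the two endpoints of their final interval. After each run of Level 3, $\mathcal S_2$ announces its mixing weight. Then $\mathcal S_1$ computes $X(p)$ from its own last two allocations. At the end, $\mathcal S_1$ announces one weight. Level 4 makes $25N+2$ calls to Level 3, and each of these makes $2N+2$ calls to Level 2. The timing is thus fixed in advance, and the total number of probes is $O(N^4)$. ∎

The channel gains enter the bound only through $\log L$. The exponents in the step sizes have not been optimized.

*Corollary 4.3: For admissible rates, the following hold.*

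*i) As $\varepsilon\to0$, every limit point of the output slot lengths and powers is an exact NE of $\mathcal G^{\rm TS}$.*

*ii) After exchanging their final power values, the transmitters can form an $\varepsilon$-NE of $\mathcal G^{\rm TS}$ in which the powers vary in time on at most two bands.*

*Proof:* i) Convergence of the slot lengths and powers implies convergence of the schedules in $L^1$. By (1), the utilities are uniformly continuous in this norm. The equilibrium inequalities therefore pass to the limit.

ii) We use the Shapley–Folkman argument [14]. Give each band its own nonnegative weights on its (at most four) power pairs. Require that the weights sum to one on each band, and that both total powers stay unchanged. These $Q+2$ equations define a nonempty polytope. A vertex has at most $Q+2$ nonzero weights, so at most two bands use more than one pair. Lemma 4.2 applies with the same prices. ∎

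For the three protocols of Sec. II, the peak constraint can be removed. In the original units, each rate is at most $C(Ks)$, where $s$ is the user's own power and $K$ depends only on the channel. By concavity, a deviation exceeding a peak $B$ gains at most $P_iC(KB)/B$ over its truncation at $B$. The normalized constant $L$ grows polynomially in $B$. Taking $B$ polynomial in $1/\varepsilon$ thus preserves the bound $O(\log^4(1/\varepsilon))$ for a given channel.

### B. Convergence analysis without time-sharing

Suppose that the rates are nondecreasing in the user's own power. For $Q=2$, each transmitter may then be restricted to full-power allocations, which form an interval. Lemma 3.2, applied to the total utilities with zero prices, gives an $\varepsilon$-NE of $\mathcal G$ in $O(\log^2(L/\varepsilon))$ probes. With a third band, no polylogarithmic bound is possible.

*Theorem 4.4:* [Slow convergence without time-sharing] *There is a three-band fixed-gain AF game $\mathcal G_0$ with the following property. Fix $\kappa_0>0$, and consider the admissible games whose rates differ from those of $\mathcal G_0$ by $\kappa_0$-Lipschitz functions. Any deterministic probing procedure that finds an $\varepsilon$-NE of $\mathcal G$ for all these games needs $\Omega(\varepsilon^{-1/4})$ probes in the worst case. This holds even if the procedure sees both users' measurements, and even if every rate is increasing and strongly concave in the user's own power and vanishes at zero own power.*

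The proof is provided in Appendix B. The implied constant depends on $\kappa_0$. On the same family of games, Theorem 4.1 needs only $O(\log^4(1/\varepsilon))$ probes. The lower bound concerns procedures that, like ours, are not given a formula for the rates. It does not apply to a procedure that fits the finitely many parameters of a known protocol.

### C. Convergence analysis for the AF protocol

With fixed amplification gains and nonzero effective direct gains, the AF rates of [1] take the form

$$f_q=C\!\left(\frac{x_q}{n_q+a_qy_q}\right),\qquad g_q=C\!\left(\frac{y_q}{m_q+b_qx_q}\right).\tag{5}$$

Here $a_q,b_q\ge0$ are the effective cross gains and $n_q,m_q>0$ are the effective noise powers, all normalized by the effective direct gains. Every such set of parameters can occur. With a silent relay, (5) is the parallel interference channel. The classical contraction condition for it is $\max_qa_q\cdot\max_qb_q<1$ [4][6]. We only need to compare gains within the same band.

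*Theorem 4.5:* [Fast convergence in the original game] *Assume (5) with $a_qb_q<1$ for every $q$. Let $K$ bound all the numbers $n_q+a_q+1$, $m_q+b_q+1$, $1/n_q$, $1/m_q$ and $1/(1-a_qb_q)$. For $0<\varepsilon\le1/2$, there is*

$$N=O\!\left(\log\frac{QK}{\varepsilon\min\{P_1,P_2\}}\right)$$

*such that the time average of the schedule produced by the procedure of Theorem 4.1 is an $\varepsilon$-NE of $\mathcal G$.*

*Proof:* We may take $L=2K^2$. On a given band, all slots are $\delta$-equilibria at common prices $(p,\pi)$, with $\delta=5L\eta$. The priced best response of $\mathcal S_1$ is $1/(p\ln2)-n_q-a_qy$ clipped to $[0,1]$, and equals $1$ if $p=0$. It is $a_q$-Lipschitz in $y$. Similarly, that of $\mathcal S_2$ is $b_q$-Lipschitz in $x$.

The own second derivatives are at most $-K^{-2}$. Hence each power is within $\rho=K\sqrt{2\delta}$ of the corresponding best response. The differences between two slots satisfy

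$$|\Delta x|\le a_q|\Delta y|+2\rho,\qquad|\Delta y|\le b_q|\Delta x|+2\rho,$$

so both are at most $d=2K^2\rho$. The average $(\bar x,\bar y)$ is also within $d$ of each slot $(x^j,y^j)$ in each coordinate. By (1), for every $v$ and $j$,

$$f_q(v,\bar y)-pv\le f_q(\bar x,\bar y)-px^j+\delta+3L\sqrt d.$$

Average over $j$, and argue in the same way for $g_q$. This shows that $(\bar x,\bar y)$ is a $(\delta+3L\sqrt d)$-equilibrium. Averaging preserves the total powers, so Lemma 4.2 applies. Finally, $Q(\delta+3L\sqrt d)\le\varepsilon$ for $N$ of the stated order. ∎

**Special case study**

It is natural to ask whether the Cournot tâtonnement of [1], that is, sequential iterative water-filling,

$$x^t={\rm BR}_1(y^{t-1}),\qquad y^t={\rm BR}_2(x^t),\tag{6}$$

would have been enough. Here ${\rm BR}_i$ is the best response in $\mathcal G$. Call band $q$ *shared* if $(a_q,b_q)\ne(0,0)$. The two-band result of [1] extends by the usual argument for planar monotone maps.

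*Proposition 4.6: Under (5) with at most two shared bands, (6) converges to an NE from every starting point, for any $Q$.*

*Proof:* Let bands 1 and 2 include the shared ones. The water-filling power on a band is nonincreasing in the interference on that band and nondecreasing in the interference on the others. Hence successive increments with $\Delta y_1\ge0\ge\Delta y_2$ produce $\Delta x_1\le0\le\Delta x_2$. The same holds with the bands or the users exchanged. Once such a pattern occurs, the four sequences $x_1^t,x_2^t,y_1^t,y_2^t$ are monotone.

If it never occurs, the two increments of each user always have the same strict sign. Raising the interference on both bands cannot increase the total power placed on them, and lowering it cannot decrease that total. So the sign alternates between the users, and the four sequences are again monotone. They determine all other powers continuously, and the limit is a fixed point of (6). ∎

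With three shared bands, convergence can fail, and averaging does not repair it. We consider the *averaged schemes*

$$x^{t+1}=(1-s_t)x^t+s_t{\rm BR}_1(y^t),\qquad y^{t+1}=(1-s_t')y^t+s_t'{\rm BR}_2(x^t),\tag{7}$$

with prescribed steps $s_t,s_t'\in[0,1]$ and $\sum s_t=\sum s_t'=\infty$. We also consider the *schemes with linear memory*

$$x^t=\sum_{j=1}^{J}\left[c_jx^{t-j}+d_j{\rm BR}_1(y^{t-j})\right],\qquad y^t=\sum_{j=1}^{J}c_j'y^{t-j}+\sum_{j=0}^{J}d_j'{\rm BR}_2(x^{t-j}).\tag{8}$$

The coefficients are real and sum to one in each equation, with $\sum d_j>0$ and $\sum d_j'>0$. Infeasible iterates are projected back. This class allows delays, momentum and extrapolation.

*Theorem 4.7:* [Failure of iterative water-filling] *For every $Q\ge4$, there are nonempty open sets of games (5), with all $a_q,b_q$ arbitrarily close to one, on which:*

*i) the NE $(x^\ast,y^\ast)$ of $\mathcal G$ is unique;*

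*ii) the iteration (6) does not converge unless $x^1=x^\ast$;*

*iii) the NE is unstable in the sense of Lyapunov for every scheme (7) or (8);*

*iv) if one user moves at a time and all steps are below one, (7) converges only from a Lebesgue-null set of full-power initial profiles.*

*For $Q=15$, there is also a nonempty open set with properties i)–iv) on which $a_qb_q<1$ for all $q$. Examples with exactly three shared bands exist for every $Q\ge4$.*

The proof is provided in Appendix C. On the fifteen-band channels, Theorem 4.5 approximates the unique equilibrium that repels all these schemes.

## V. Conclusion

For two transmitters with concave Hölder rates, a common time frame is enough to reach an approximate equilibrium in polylogarithmically many measurements, however strong the interference. Without time-sharing, the worst-case deterministic cost is at least a power of $1/\varepsilon$ as soon as there are three bands. This answers the algorithmic question of [1] in the time-sharing game for its concave DF, EF and fixed-gain AF models. It also answers it in the original game for fixed-gain AF with $a_qb_q<1$.

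Several questions remain. We have not treated noisy measurements, nonconcave rates or more than two transmitters, and we make no claim about the efficiency of the selected equilibrium. We also do not know whether (6) always converges when $Q=3$ and all three bands are shared.

## Appendix A

### Proof of Lemma 3.2 (properties of the single-band search)

Let $\beta(y,p)$ be the maximizer of the strongly concave function $F$ on $[0,1]$. By (B1) and strict concavity, $|\xi-\beta|\le h_1$.

Strong concavity gives $F(\beta)-F(v)\ge\eta(v-\beta)^2$. Write this for two parameter pairs $(y,p)$ and $(y',p')$, each evaluated at the other's maximizer. Adding the two inequalities and using (1), we get

$$2\eta(\beta-\beta')^2\le2\sqrt{|y-y'|}+|p-p'|\,|\beta-\beta'|.$$

Consequently,

$$|\xi(y+h_2,p)-\xi(y,p)|\le\eta^2+2h_1\le2\eta^2,\tag{9}$$

$$|\xi(y,p)-\xi(y,p')|\le3\eta^{23}\quad\text{if }|p-p'|\le\eta^{24}.\tag{10}$$

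*Property i).* Write $(x,y)$ for the output and $\beta=\beta(y,p)$. For any $v$,

$$f(v,y)-pv\le F(\beta)+\eta\le f(x,y)-px+\eta+\sqrt{h_1}+h_1/\eta.$$

The error is at most $2\eta$. For the second user, put $G(v)=g(x,v)-\pi v$. There are three cases.

- If $|v-y|\le h_2$, then $G(v)-G(y)\le\sqrt{h_2}+h_2/\eta\le\eta$.
- If $v<y-h_2$, then $y>0$, and (B1) gives $G(y)>G(y-h_2)$. Concavity yields $G(v)\le G(y)$.
- If $v>y+h_2$, then the test is false at $y+h_2$. Put $\tilde G(w)=g(\xi(y+h_2,p),w)-\pi w$. We have $\tilde G(y+h_2)\le\tilde G(y)$, so $\tilde G(v)\le\tilde G(y)$ by concavity. By (9), $|G-\tilde G|\le\sqrt2\,\eta$. Hence $G(v)\le G(y)+3\eta$.

*Property ii).* Apply i) with $p=1/\eta$ and $v=0$. This gives $x/\eta\le f(x,y)-f(0,y)+3\eta\le2$. The bound on $y$ is obtained in the same way.

*Property iii).* By (1), (2) and (10), at every test point $y$,

$$|\sigma(y,p)-\sigma(y,p')|\le\frac{2\sqrt{3\eta^{23}}}{\eta^{10}}=\eta\sqrt{12\eta}\le\eta.$$

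Thus $\sigma(y,p')>\pi'$ implies $\sigma(y,p)>\pi$, and (B2) gives the claim.

Finally, Level 1 makes $23N$ tests and Level 2 makes $10N$, so $O(N^2)$ probes are used. ∎

## Appendix B

### Proof of Theorem 4.4 (slow convergence without time-sharing)

**A known lower bound**

Let $S=[-\frac12,\frac12]^2$, and let $\Phi:S\to\mathbb R$ have a 1-Lipschitz gradient. Call $z\in S$ *$\delta$-stationary* if, for $i=1,2$,

$$\partial_i\Phi(z)\le\delta\ \text{ unless }z_i=\tfrac12,\qquad\partial_i\Phi(z)\ge-\delta\ \text{ unless }z_i=-\tfrac12.$$

Vavasis [15] proved that a deterministic algorithm needs $\Omega(\delta^{-1/2})$ evaluations of $\Phi$ and $\nabla\Phi$ to find such a point in the worst case; see also [16].

The bound persists under the restriction $|\partial_i\Phi|\le3$. Indeed, if $|\partial_i\Phi(0)|>2$ for some $i$, this derivative has constant sign on $S$. Bisection along one side of $S$ then solves the problem with $O(\log(1/\delta))$ evaluations. Otherwise the restriction holds.

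We reduce this problem to finding an equilibrium. As in imitation games [17], one player's best response carries a copy of the other's strategy.

**The unperturbed game**

We change the unit of power so that the peak is 12. Let $\mathcal G_0$ be the game (5) with

$$a=(3,0,\tfrac32),\quad b=(0,2,1),\quad n=(1,13,7),\quad m=(3,1,2),\quad P_1=3,\quad P_2=12.$$

Put $z(x)=(x_1+5x_2-6,\ x_2-x_1)$. For every full-power $x$,

$${\rm BR}_2(x)=\left(4+\frac{z_2}3,\ 4-\frac{z_1}3,\ 4+\frac{z_1-z_2}3\right).\tag{11}$$

Indeed, these powers are positive, they sum to 12, and they make all three levels $m_q+b_qx_q+y_q$ equal to $7+z_2/3$. Substitution also gives

$$n_q+x_q+a_q{\rm BR}_2(x)_q=13+x_2\qquad(q=1,2,3).\tag{12}$$

Define two affine maps of the powers on a single band:

$$Z^{(1)}(x_1,y_1)=\big(6(x_1-1)+15(y_1-4),\ 3(y_1-4)\big),$$

$$Z^{(2)}(x_2,y_2)=\big(3(4-y_2),\ 6(x_2-1)+3(y_2-4)\big).$$

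When $y$ is given by (11), both equal $z(x)$. Moreover, $x_q$ enters $Z^{(q)}$ only through coordinate $q$, with coefficient 6.

**The perturbation**

Let $[z]$ be the point obtained by clipping each coordinate of $z\in\mathbb R^2$ to $[-\frac12,\frac12]$. Put

$$\Psi(z)=\Phi([z])-5\,|z_1-[z]_1|-6\,|z_2-[z]_2|.$$

The function $\Psi(z)-z_i^2/2$ is concave in $z_i$, because $|\partial_i\Phi|\le3$ makes the slope drop at $z_i=\pm\frac12$. For $q=1,2$, add to $f_q$ the term

$$\kappa\left(\Psi(Z^{(q)}(x_q,y_q))-\Psi(Z^{(q)}(0,y_q))\right).$$

Fix $\kappa>0$ small enough, independently of $\Phi$. The perturbations are then $\kappa_0$-Lipschitz, and the rates have all the properties in the theorem, with uniform constants. One probe can be simulated by four evaluations of $\Phi$. Below, implied constants depend only on $\kappa$, and $\varepsilon$ is small.

**From an equilibrium to a stationary point**

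Let $(x,y)$ be an $\varepsilon$-NE, and let $\hat x$ be the exact best response to $y$. It uses full power. Strong concavity gives $x=\hat x+O(\sqrt\varepsilon)$ and $y={\rm BR}_2(x)+O(\sqrt\varepsilon)$. Water-filling is Lipschitz, so $y={\rm BR}_2(\hat x)+O(\sqrt\varepsilon)$.

Put $\hat z=z(\hat x)$. Both points $Z^{(q)}(\hat x_q,y_q)$ are within $O(\sqrt\varepsilon)$ of $\hat z$. Let $\zeta_q$ be coordinate $q$ of $Z^{(q)}(\hat x_q,y_q)$, so that $\zeta=\hat z+O(\sqrt\varepsilon)$.

By (12), the three unperturbed marginal rates at $(\hat x,y)$ agree up to $O(\sqrt\varepsilon)$. The optimality conditions for $\hat x$ therefore give numbers $\varphi_1,\varphi_2$ and $\varphi_3=0$ such that

$$\hat x_q>0\ \Longrightarrow\ \varphi_q\ge\max_j\varphi_j-O(\sqrt\varepsilon).\tag{13}$$

For $q=1,2$, the number $\varphi_q$ lies between the two one-sided derivatives of $\Psi$ in coordinate $q$ at $Z^{(q)}(\hat x_q,y_q)$. In particular, $|\varphi_1|\le5$.

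We claim that $\zeta\in S$. Each of the following cases contradicts $\zeta=\hat z+O(\sqrt\varepsilon)$. The last two use $|\zeta_2|\le\frac12$, which follows from the first two.

- If $\zeta_2<-\frac12$, then $\varphi_2=6$. By (13), $\hat x=(0,3,0)$, so $\hat z_2=3$.
- If $\zeta_2>\frac12$, then $\varphi_2=-6$. Hence $\hat x_2=0$, so $\hat z_2\le0$.
- If $\zeta_1>\frac12$, then $\varphi_1=-5$. Hence $\hat x_1=0$, so $\hat z_1=5\hat z_2-6<0$.
- If $\zeta_1<-\frac12$, then $\varphi_1=5$. Hence $\hat x_3=0$, so $\hat z_1=2\hat z_2+3>0$.

This proves the claim. Next,

$$\hat x=\left(1+\frac{\hat z_1-5\hat z_2}6,\ 1+\frac{\hat z_1+\hat z_2}6,\ 1-\frac{\hat z_1-2\hat z_2}3\right),$$

so all three powers are positive. By (13), $\varphi_1,\varphi_2=O(\sqrt\varepsilon)$.

If $|\zeta_q|<\frac12$, then $\partial_q\Phi(\zeta)=\varphi_q+O(\sqrt\varepsilon)$. If $\zeta_q=\frac12$, the direction of the kink gives $\partial_q\Phi(\zeta)\ge\varphi_q-O(\sqrt\varepsilon)$. If $\zeta_q=-\frac12$, it gives $\partial_q\Phi(\zeta)\le\varphi_q+O(\sqrt\varepsilon)$. Thus $\zeta$ is $O(\sqrt\varepsilon)$-stationary.

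Finally, the known point $z(x)$ is within $K_0\sqrt\varepsilon$ of $\zeta$ in each coordinate, for a constant $K_0$. Round every coordinate of $z(x)$ that is within $K_0\sqrt\varepsilon$ of $\pm\frac12$ to that value. The resulting point belongs to $S$, is within $O(\sqrt\varepsilon)$ of $\zeta$, and lies on every side of $S$ that contains $\zeta$. It is therefore $O(\sqrt\varepsilon)$-stationary. The bound of [15], with $\delta$ of order $\sqrt\varepsilon$, completes the proof. ∎

## Appendix C

### Proof of Theorem 4.7 (failure of iterative water-filling)

The peak plays no role here, so we use any convenient unit of power. Recall that ${\rm BR}_1(y)$ is the Euclidean projection of $(-n_q-a_qy_q)_q$ onto the simplex of full-power allocations, and similarly for ${\rm BR}_2$ [5][6].

**Reduction to a planar map**

Fix the gains and an integer $k$ with $4\le k\le Q$. Let $P_1=10$ and $x^\ast=(8,1,1,0,\dots,0)$. Let $P_2=kr$, with $y_q^\ast=r$ for $q\le k$ and $y_q^\ast=0$ otherwise. Put

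$$n_q=\mu-x_q^\ast-a_qr\quad(q\le3),\qquad m_q=\nu-r-b_qx_q^\ast\quad(q\le k).$$

Take $r$ large, and then $\mu,\nu$ large enough to make these numbers positive. Take the remaining noise powers so large that the corresponding bands are never used by that user.

Every best response of $\mathcal S_1$ lies in the triangle $\Delta$ of full-power allocations on bands 1, 2, 3. Let $H=\{u\in\mathbb R^3:\sum u_q=0\}$, and let $a,b$ now denote the gain vectors on these three bands. For $x=x^\ast+u\in\Delta$, with $u$ extended by zeros, and for $r$ large,

$${\rm BR}_2(x)_q=r+\frac{b\cdot u}k-b_qu_q>0\qquad(q\le k).$$

One round of (6) is therefore the map

$$T(x^\ast+u)=\Pi_\Delta(x^\ast+Mu),\qquad M=\Pi_H\left({\rm diag}(a_qb_q)-\frac{ab^{\mathsf T}}k\right)\Big|_H,\tag{14}$$

where $\Pi$ denotes Euclidean projection. The NE correspond exactly to the fixed points of $T$.

**A map with a single fixed point**

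Define $D:H\to H$ by

$$15Du=v=(-3u_1+16u_3,\ 5u_1-25u_3,\ -2u_1+9u_3).$$

Its eigenvalues are $1/15$ and $1/3$. Suppose that $M=I+\gamma D$ with $\gamma>0$. Then $x\in\Delta$ is fixed by $T$ if and only if $v_q$ is maximal whenever $x_q>0$. No boundary point has this property:

- If $x_1=0$, then $u_1=-8$ and $u_3\ge-1$. So $v_1-v_3=8+7u_3>0$ and $v_1-v_2=64+41u_3>0$. Only the unused band is maximal.
- If $x_3=0<x_1$, then $u_3=-1$, and $v_1\ge v_3$ forces $u_1\le-7$. Hence $x_2>0$. But $v_2\ge v_1$ forces $u_1\ge-41/8$.
- If $x_2=0$ and $x_1,x_3>0$, then $v_1=v_3$ forces $(u_1,u_3)=(7/8,1/8)$. Hence $v_2-v_1=15/8>0$.

An interior fixed point satisfies $Du=0$. So $x^\ast$ is the only fixed point.

**Realization by channels**

For $k=Q=15$, $a=(1,8,0)$ and $b=(1,0,8)$, substitution in (14) gives $M=I+D$. In this case we set the gains on the other bands to zero.

For $k=4$, take $\alpha\ne1$ close to one, and put

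$$\beta=\frac{5-\alpha}{3\alpha+1},\qquad a=(\alpha,1,1),\qquad b=(\beta,1,1).$$

Use the orthogonal basis $e=(2,-1,-1)$, $e'=(0,1,-1)$ of $H$. We find $e\cdot Me=3\alpha\beta+\alpha+\beta+1=6$ and $e'\cdot Me'=2$, and the mixed terms vanish. Thus $M=I$.

We show that $(a,b)\mapsto M$ has a surjective differential at this point. Varying $b_1$ changes only $e\cdot Me$, at the rate $3\alpha+1$. Scaling $b$ scales $M$. These two directions span the diagonal matrices. Moving $a$ along $e'$ changes $(e\cdot Me',\,e'\cdot Me)$ at the rate $-(2,\beta+1)$. Moving $b$ along $e'$ changes it at the rate $-(\alpha+1,2)$. These two vectors are independent, since

$$4-(\alpha+1)(\beta+1)=-\frac{2(\alpha-1)^2}{3\alpha+1}\ne0.$$

By the submersion theorem, nearby gains give $M=I+\gamma D$ for every small $\gamma>0$. The gains on bands $q\ge4$ do not enter (14). They may be set to one, or to zero to obtain exactly three shared bands.

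In both constructions, the following properties persist under small changes of all parameters:

- the unused bands stay strictly unused, and $\mathcal S_2$ stays strictly active on its $k$ bands;
- $T$ has no fixed point on the compact boundary of the triangle;
- the affine map inside the projection has exactly one fixed point, which is interior;
- its linear part $M$ has two distinct real eigenvalues greater than one.

This gives open sets on which i) holds. For $Q=15$, slightly decreasing $a_1$ and slightly increasing the zero gains gives an open set with all $a_qb_q<1$. The rest of the proof uses only these four properties.

**The dynamics**

*Property ii).* A convergent orbit must tend to $x^\ast$. Near $x^\ast$, the map $T$ is affine with both eigenvalues above one, so the orbit must equal $x^\ast$ after finitely many steps. Since $x^\ast$ is interior, $T(x^\ast+u)=x^\ast$ implies $Mu=0$, and hence $u=0$. Going backwards gives $x^1=x^\ast$.

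*Property iii).* Choose $u\ne0$ with $Mu=\lambda^2u$ and $\lambda>1$. There is a vector $w\neq0$ such that, for small scalars $A$ and $B$,

$${\rm BR}_2(x^\ast+Au)=y^\ast+\lambda Aw,\qquad{\rm BR}_1(y^\ast+Bw)=x^\ast+\lambda Bu.$$

On this plane, (7) reads

$$A_{t+1}=(1-s_t)A_t+s_t\lambda B_t,\qquad B_{t+1}=(1-s_t')B_t+s_t'\lambda A_t.$$

Start with $A_0=B_0>0$. Then $\min\{A_t,B_t\}$ is nondecreasing. If it had a finite limit $\ell$, the divergence of $\sum s_t$ and $\sum s_t'$ would give $\liminf A_t\ge\lambda\ell$ and $\liminf B_t\ge\lambda\ell$, a contradiction. So the trajectory leaves a fixed neighborhood of the NE, however small $A_0$ is.

For (8), we use the real-root argument familiar from delayed feedback control [18]. Put $c(\theta)=1-\sum c_j\theta^j$ and $d(\theta)=\sum d_j\theta^j$. Define $\tilde c$ and $\tilde d$ in the same way from the primed coefficients. A nonzero solution $(A_t,B_t)=\theta^{-t}(A,B)$ exists whenever $\theta\neq0$ and

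$$c(\theta)\tilde c(\theta)-\lambda^2d(\theta)\tilde d(\theta)=0.$$

The left side equals 1 at $\theta=0$. At $\theta=1$ it equals $(1-\lambda^2)d(1)\tilde d(1)<0$. It therefore has a root in $(0,1)$, which gives a growing solution.

*Property iv).* Since the step sums diverge, any limit of (7) is the NE. Near the NE, the iteration is linear in the displacement. For each time $t$, the displacements whose subsequent linear evolution tends to zero form a subspace $E_t$. The growing solution above, started at time $t$, shows that $E_t$ is a proper subspace. Every convergent trajectory has its displacement in $E_t$ at some time $t$.

An update of one user with a step below one is injective and has a Lipschitz inverse on its image. The initial profiles that lead into $E_t$ at time $t$ thus form a null set. A countable union over $t$ completes the proof. ∎

## References

[1] E. V. Belmega, B. Djeumou, and S. Lasaulce, "Power allocation games in interference relay channels: Existence analysis of Nash equilibria," arXiv:1101.2192, 2011.

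[2] O. Sahin and E. Erkip, "Achievable rates for the Gaussian interference relay channel," in *Proc. IEEE GLOBECOM*, 2007.

[3] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 5, 2002.

[4] S. T. Chung, S. J. Kim, J. Lee, and J. M. Cioffi, "A game theoretic approach to power allocation in frequency-selective Gaussian interference channels," in *Proc. IEEE ISIT*, 2003.

[5] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Appl. Signal Process.*, Article 24012, 2006.

[6] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels," arXiv:0801.2480, 2008.

[7] A. Leshem and E. Zehavi, "Game theory and the frequency selective interference channel: A tutorial," arXiv:0903.2174, 2009.

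[8] S. He, M. Li, S. Zhang, and Z.-Q. Luo, "A nonconvergent example for the iterative water-filling algorithm," *Numer. Algebra Control Optim.*, vol. 1, no. 1, pp. 147–150, 2011.

[9] M. Hong and A. Garcia, "Averaged iterative water-filling algorithm: Robustness and convergence," arXiv:1102.1960, 2011.

[10] M. Hong and Z.-Q. Luo, "Signal processing and optimal resource allocation for the interference channel," arXiv:1206.5144, 2012.

[11] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, and T. Bostoen, "Optimal multiuser spectrum balancing for digital subscriber lines," *IEEE Trans. Commun.*, vol. 54, no. 5, 2006.

[12] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, 2006.

[13] U. Bhaskar and P. R. Lolakapuri, "Equilibrium computation in atomic splittable routing games with convex cost functions," arXiv:1804.10044, 2018.

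[14] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, no. 1, 1969.

[15] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, no. 1, pp. 60–80, 1993.

[16] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," arXiv:2001.02968, 2020.

[17] A. McLennan and R. Tourky, "Imitation games and computation," *Games Econ. Behav.*, vol. 70, no. 1, 2010.

[18] T. Ushio, "Limitation of delayed feedback control in nonlinear discrete-time systems," *IEEE Trans. Circuits Syst. I*, vol. 43, no. 9, 1996.
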